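# Rethinking Position Tracking in Gridworld POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. (2024) turn regular languages into POMDPs and show that constant-depth, log-precision Transformers of polynomial width cannot solve the $\mathsf{NC}^1$-complete ones exactly unless $\mathsf{TC}^0=\mathsf{NC}^1$. They regard tracking a position in a grid as an easier task. We classify that task in their model, where moves are deterministic, moves into walls are ignored, and only the moves are observed.

Fix a floor plan made of square tiles and let the grid resolution grow. For a rectangle, tracking is in $\mathsf{TC}^0$. If the plan has inner corners and they all point along one diagonal, as in an L shape, tracking is $\mathsf{NC}^1$-hard, although the transition monoid never contains a nontrivial group. For every other plan, such as a T shape, tracking is complete for logarithmic space. This is the most that their reduction can give with polynomially many states. The middle case rests on a new lower bound: reachability in layered grid graphs of in-degree and out-degree at most one is $\mathsf{NC}^1$-hard. We also show that tracking in the Four Rooms layout, at its usual size, is $\mathsf{NC}^1$-complete. All circuits and reductions are non-uniform.

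## 1. Introduction

An agent in a partially observable environment often has to recover a hidden state from its history. Lu et al. (2024) study this requirement by building a POMDP from any regular language. Their Theorem 4.4 shows that, if $\mathsf{TC}^0\ne\mathsf{NC}^1$, log-precision Transformers of constant depth and polynomial width cannot solve the POMDP of an $\mathsf{NC}^1$-complete language. They recommend linear recurrent networks such as the LRU (Orvieto et al., 2023) as an alternative.

Their hard example, SYM(5), was designed to encode the group $S_5$, and they report no existing discrete environment at this level. They place navigation at a lower level. Their Appendix C models it by an automaton whose states are the cells of a room and whose letters are the four moves. For an empty rectangle this automaton is indeed easy (Liu et al., 2023). Other rooms raise a question: *for which shapes of room can a parallel sequence model keep track of its position?*

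We show that, if $\mathsf{TC}^0\ne\mathsf{NC}^1$, rectangles are the only tiled shapes that constant-depth, polynomial-size threshold circuits can track exactly at all resolutions. The complexity depends only on the directions of the inner corners.

| Inner corners | Example | Fixed resolution $m$ | Growing resolution |
|---|---|---|---|
| none | rectangle | in $\mathsf{AC}^0$ | in $\mathsf{TC}^0$ |
| along one diagonal | L shape | in $\mathsf{AC}^0$ | $\mathsf{NC}^1$-hard; all such plans are equivalent |
| along both diagonals | T shape, room with a pillar | $\mathsf{NC}^1$-complete for $m\ge7$ | $\mathsf L$-complete |

Here $\mathsf L$ is deterministic logarithmic space. We make three contributions.

- We prove the classification in the table. For a T-shaped room of growing resolution, it gives a Transformer lower bound under the weaker assumption $\mathsf L\not\subseteq\mathsf{TC}^0$. It also excludes general linear RNNs unless $\mathsf L\subseteq\mathsf{PNC}^1$, while a fixed nonlinear RNN succeeds.
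- We prove that following east and north arrows in a grid is $\mathsf{NC}^1$-hard. This makes the L-shaped room hard even though Barrington's theorem applies to none of its automata.
- We give two short move sequences under which the Four Rooms layout simulates the SYM(5) automaton exactly.

## 2. Related Work

**Theoretical limitations of sequence models.** Log-precision Transformers lie in $\mathsf{TC}^0$ (Merrill & Sabharwal, 2023), as do diagonal linear recurrences (Merrill et al., 2024). The latter paper also encodes $S_5$ in chess, using several pieces. Merrill et al. (2026) place general linear RNNs in $\mathsf{PNC}^1$ and conditionally separate them from nonlinear RNNs, using an $\mathsf L$-complete connectivity problem whose graph is part of the input. We obtain the same separation with one walker, four moves and a fixed floor plan.

**Gridworlds.** Liu et al. (2023) give constant-depth Transformers for the one-dimensional gridworld, which handles rectangles one coordinate at a time. They, and Petty et al. (2026), also construct Transformers for every solvable automaton, with depth depending on the automaton. Our L-shaped rooms show that depth or polynomial size must then be given up as the room grows, unless $\mathsf{TC}^0=\mathsf{NC}^1$. Keiblinger (2025) studies position tracking in a fixed maze experimentally.

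**Uniform control of particles.** The possible positions of one walker move like a swarm under a common control signal. Becker et al. (2013) use a single obstacle to rearrange such a swarm, and our Lemma 4.2 adapts that idea to a lone corner. Fekete et al. (2026) simulate a given automaton in a purpose-built polyomino, in a model where particles slide until they hit a wall.

**Grid reachability.** Barrington et al. (1998) relate constant-width grid reachability to the $\mathsf{AC}^0$ hierarchy. Allender et al. (2009) prove $\mathsf{NC}^1$-hardness for several grid problems of unbounded width. For their layered problems with out-degree one (1LGGR) and with both degrees one (11LGGR), the best earlier bound we know is their $\mathsf{TC}^0$-hardness. Theorem 4.3 raises this to $\mathsf{NC}^1$-hardness. Its proof uses the compute-and-uncompute method of Bennett (1989), in a recursion resembling that of Barrington (1989).

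## 3. Preliminaries

**Rooms.** A *room* is a finite, nonempty, edge-connected set $G\subset\mathbb Z^2$. The moves $\mathtt E,\mathtt N,\mathtt W,\mathtt S$ are the four unit vectors. We put $p\cdot a=p+a$ if $p+a\in G$, and $p\cdot a=p$ otherwise. Words act from left to right, and the resulting maps form the *transition monoid* of $G$. For $s,z\in G$, define the regular language
$$K(G,s,z)=\{w:\ s\cdot w=z\}.$$

**Floor plans.** A *floor plan* $F$ is a room in $\mathbb N^2$ whose cells we call tiles. The room $F_m$ at resolution $m$ replaces each tile by an $m\times m$ block of cells.

An *inner corner* of a room is a $2\times2$ square with exactly three cells in the room. Its *type* (NE, NW, SE or SW) is the position of the missing cell. Let $\kappa(F)\in\{0,1,2\}$ count how many of the two pairs $\{\mathrm{NE},\mathrm{SW}\}$ and $\{\mathrm{NW},\mathrm{SE}\}$ contain a type that occurs in $F$.

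The problem $\mathrm{Track}(F)$ takes $m$ and two cells $s,z\in F_m$, all in unary, followed by a word $w$. It asks whether $s\cdot w=z$ in $F_m$. Rotating or reflecting $F$ only renames moves and coordinates.

**POMDPs.** We use the POMDP $\mathcal M^K(n)$ of Lu et al. The agent observes a random word of length at most $n$, followed by an end marker. It is rewarded for saying correctly whether the word is in $K$. Every such word has positive probability, so a policy *solves* the POMDP, meaning that it is optimal, exactly when it is correct on all of them. The policy reads the observations, and its own earlier outputs are not fed back to it.

**Agents.** A *$\mathsf{TC}^0$ agent* is a family of policies, indexed by $(m,n)$, whose answers are computed by threshold circuits of constant depth and size $\mathrm{poly}(m+n)$. This includes Transformers and LRUs of constant depth, polynomial width and logarithmic precision, followed by an MLP head. Appendix A gives the precise facts that we use.

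## 4. Limitations of Transformers in Gridworld POMDPs

We begin with one standard room. We then classify $\mathrm{Track}(F)$ and transfer the classification to POMDPs.

### 4.1 Reduction from SYM(5) to Four Rooms

**Proposition 4.1.** *Let $G$ be the Four Rooms layout of Sutton et al. (1999), with deterministic moves. For all $s,z\in G$, the language $K(G,s,z)$ is $\mathsf{NC}^1$-complete.*

**Proof idea.** Follow five possible positions in the row of a doorway. A vertical move is blocked only for the position inside the doorway. This separates it from the others, which can then pass it. Two such maneuvers give the two transitions of SYM(5). See Appendix B.1.

### 4.2 Limitations with Corners along One Diagonal

Fix a *home tile* of $F$, and identify its block in $F_m$ with $B=\{0,\dots,m-1\}^2$. An inner corner lets a word move one cell of $B$ while fixing many others.

**Lemma 4.2.** *Let $p=(x,y)\in B$, and let $a$ be a move with $p+a\in B$.*

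1. *If $F$ has a SW corner and $a\in\{\mathtt E,\mathtt N\}$, there is a word $\mathrm{push}(p,a)$ that sends $p$ to $p+a$ and fixes every $(x',y')\in B$ with $x'>x$ or $y'>y$.*
2. *If $F$ has a SE corner and $a=\mathtt W$, there is a word $\mathrm{push}(p,a)$ that sends $p$ to $p+a$ and fixes every $(x',y')\in B$ with $x'<x$ or $y'>y$.*

*These words have even length $O(m)$. In part 1 the length does not depend on $a$.*

The proof is in Appendix B.2. With part 1, a walker can be made to follow any field of east and north arrows.

Call $x+y$ the *level* of the cell $(x,y)$. An instance of $\mathrm{Arrows}$ is a table assigning an arrow $\varphi(p)\in\{\mathtt E,\mathtt N\}$ to every $p\in\mathbb N^2$ of level less than $\ell$, together with a target cell of level $\ell$. It asks whether following the arrows from the origin leads to the target.

**Theorem 4.3.** *$\mathrm{Arrows}$ is $\mathsf{NC}^1$-hard under projections. So is reachability in grid graphs whose edges point east or north and whose in-degrees and out-degrees are at most one.*

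**Proof idea.** Arrow paths cannot cross, so they can only implement order-preserving maps. Write the index of a path in binary. Inserting a bit that depends only on the more significant bits preserves order, and so does undoing such an insertion. These two operations evaluate a formula: insert the values of two subformulas, insert the value of the gate, and uncompute the first two. Only $O(\log n)$ bits are present at once, so polynomially many paths suffice. See Appendix B.3.

**Theorem 4.4.** *Let $F$ be a floor plan.*

1. *If $\kappa(F)=0$, then $F$ is a rectangle and $\mathrm{Track}(F)\in\mathsf{TC}^0$.*
2. *If $\kappa(F)=1$, then $\mathrm{Track}(F)$ is equivalent to $\mathrm{Arrows}$ under $\mathsf{TC}^0$ many-one reductions, and is $\mathsf{NC}^1$-hard under projections.*
3. *In both cases the transition monoid of every $F_m$ is aperiodic, so every $K(F_m,s,z)$ is in $\mathsf{AC}^0$.*

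**Proof idea.** Hardness follows from Lemma 4.2 and Theorem 4.3. For the upper bound, the room lies between two monotone lattice paths. In $\mathsf{TC}^0$ we can compute, for each time, a monotone path that contains the walker. Finding the walker's place along these paths is an instance of $\mathrm{Arrows}$. The same paths show that moves preserve the coordinatewise order, which leads to aperiodicity. See Appendix B.4.

### 4.3 Limitations with Corners along Both Diagonals

**Theorem 4.5.** *If $\kappa(F)=2$, then $\mathrm{Track}(F)$ is $\mathsf L$-complete under projections. Moreover, $K(F_m,s,z)$ is $\mathsf{NC}^1$-complete for every $m\ge7$ and all $s,z\in F_m$.*

**Proof idea.** Arrange the configurations of a logspace machine along an antidiagonal of $B$, in order of time. One corner pushes the lowest configuration west, and the other pushes it north onto its successor. Neither push disturbs a later configuration. The same jumps generate $S_5$ within seven cells. See Appendix B.5.

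### 4.4 From Tracking to POMDPs

**Theorem 4.6.** *Fix a floor plan $F$. Choose any cells $s_m,z_m\in F_m$, and put $K_m=K(F_m,s_m,z_m)$. A $\mathsf{TC}^0$ agent that solves every $\mathcal M^{K_m}(n)$*

- *always exists if $\kappa(F)=0$;*
- *exists for $\kappa(F)=1$ exactly when $\mathrm{Arrows}\in\mathsf{TC}^0$, which would imply $\mathsf{TC}^0=\mathsf{NC}^1$;*
- *exists for $\kappa(F)=2$ exactly when $\mathsf L\subseteq\mathsf{TC}^0$.*

**Proof idea.** Any cell can be reached from $s_m$, and any two cells can be told apart by a short walk towards $z_m$. An agent for one start and one target therefore decides all of $\mathrm{Track}(F)$. See Appendix B.6.

This marks the limit of the reduction of Lu et al. Their assumption $\mathsf{TC}^0\ne\mathsf{NC}^1$ implies $\mathsf L\not\subseteq\mathsf{TC}^0$, because SYM(5) is in $\mathsf L$. For growing T-shaped rooms the weaker assumption suffices. It cannot be weakened further for $\mathsf{TC}^0$ agents on any family of automata with $\mathrm{poly}(m)$ states, because running a given automaton on a given word is a problem in $\mathsf L$.

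**Remark 4.7.** Coarse localization is also hard. The $\mathsf{NC}^1$-hardness and $\mathsf L$-hardness of $\mathrm{Track}(F)$ persist if one only asks, on every input, for a point at distance less than $(m-1)/4$ from $s\cdot w$. See Appendix B.6.

## 5. Comparing Linear and Nonlinear RNNs

Theorem 4.6 applies to the LRU as well as to Transformers. Linear RNNs with input-dependent, non-diagonal transitions are stronger and can recognize SYM(5). A single such network that must serve all resolutions meets a further obstacle.

**Proposition 5.1.** *If $\kappa(F)=2$ and $\mathsf L\not\subseteq\mathsf{PNC}^1$, then no linear RNN over $\mathbb Q$, in the sense of Merrill et al. (2026), recognizes $\mathrm{Track}(F)$. For every $F$, the problem is recognized by a fixed RNN whose update is a ReLU network and whose state is a constant number of integers of logarithmic length.*

**Proof idea.** The first claim follows from Theorem 4.5. For the second, the network stores its coordinates and tests for a wall before each move. See Appendix B.7.

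## 6. Conclusion

When only the moves are observed, the inner corners of a floor plan determine the complexity of tracking a position as the resolution grows. One corner gives $\mathsf{NC}^1$-hardness, and corners along both diagonals give $\mathsf L$-completeness.

Like the fitting bound of Lu et al., our results concern correctness on every history. They do not give a constant loss of reward under uniformly random moves, and they do not cover agents that choose the moves or use a chain of thought. Observations also matter: if every collision is reported, tracking reduces to counting. Finally, we place $\mathrm{Arrows}$ between $\mathsf{NC}^1$-hardness and membership in $\mathsf L$, but do not determine its exact complexity.

## A. Additional Background and Notation

### A.1 Circuit complexity

The class $\mathsf{AC}^0$ consists of the languages with polynomial-size, constant-depth circuits of AND, OR and NOT gates of unbounded fan-in. The class $\mathsf{TC}^0$ also allows majority gates. The class $\mathsf{NC}^1$ consists of the languages with binary formulas of depth $O(\log n)$. A language is in $\mathsf{PNC}^1$ if membership is decided by the positivity of a binary arithmetic formula over the integers of depth $O(\log n)$.

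A *projection* is a reduction in which, for each input length, every output symbol depends on at most one input bit. All four classes are closed under projections.

We use these published results.

**(F1)** A regular language whose syntactic monoid contains a non-solvable group is $\mathsf{NC}^1$-complete under $\mathsf{AC}^0$ reductions (Barrington, 1989; Straubing, 1994, Theorem IX.1.5).

**(F2)** A finite monoid is *aperiodic* if each element $f$ satisfies $f^r=f^{r+1}$ for some $r$. Every language recognized by such a monoid is in $\mathsf{AC}^0$ (Barrington & Thérien, 1988).

**(F3)** Log-precision Transformers of constant depth and polynomial width have threshold circuits of constant depth and polynomial size (Merrill & Sabharwal, 2023; Lu et al., 2024, Lemma B.1). So do log-precision diagonal linear recurrences, under the arithmetic conventions of Merrill et al. (2024). Their coordinates evolve separately, so this extends to polynomial width.

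**(F4)** Every language recognized by a fixed multilayer linear RNN over $\mathbb Q$ is in $\mathsf{PNC}^1$ (Merrill et al., 2026).

### A.2 Two elementary lemmas

**Lemma A.1.** *Let $G$ be a room and $z\in G$.*

1. *For distinct $p,q\in G$, some word of length less than $|G|$ sends exactly one of them to $z$.*
2. *If some words permute a set of five cells and generate $S_5$ on it, then $K(G,s,z)$ is $\mathsf{NC}^1$-complete for every $s\in G$.*

*Proof.* Assume that $p$ is at least as close to $z$ as $q$ is, in the graph of the room. Let $v$ spell a shortest path from $p$ to $z$. If $q\cdot v=z$ too, then no move from $q$ was blocked. Both walks then have the same displacement, so $p=q$. This proves part 1.

Every cell is reachable from $s$, so by part 1 the automaton is minimal. Its transition monoid is therefore the syntactic monoid. The submonoid generated by the given words maps onto $S_5$. A finite monoid that maps onto a group has a subgroup that does so, namely a maximal subgroup of its minimal ideal. That subgroup is non-solvable, and (F1) applies. ∎

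For $b\le c$, write $\mathrm{clamp}(h,b,c)=\max(b,\min(h,c))$. The next lemma is a discrete form of the explicit formulas for reflected walks (Kruk et al., 2007; Liu et al., 2023).

**Lemma A.2.** *Given integers $h_0$, $d_t$ and $b_t\le c_t$ of polynomial magnitude, the sequence $h_t=\mathrm{clamp}(h_{t-1}+d_t,b_t,c_t)$ can be computed in $\mathsf{TC}^0$.*

*Proof.* Subtract the prefix sum $d_1+\dots+d_t$ from $h_t$, $b_t$ and $c_t$. This reduces to the case $d_t=0$. Now $h_t\ge\theta$ holds exactly when $b_t\ge\theta$, or both $h_{t-1}\ge\theta$ and $c_t\ge\theta$. With $b_0=h_0$, induction gives
$$h_t\ge\theta\iff\exists j\le t:\ b_j\ge\theta\ \text{ and }\ c_i\ge\theta\text{ for all }j<i\le t.$$
Evaluate this for the polynomially many possible $\theta$ in parallel. ∎

## B. Theoretical Results

### B.1 Proof of Proposition 4.1

Only the top four rows of the layout are used. The columns are $x=1,\dots,11$, and the doorway is $(6,0)$. The picture is bounded by walls above, on the left and on the right.

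```
y =  2    . . . . . # . . . . .
y =  1    . . . . . # . . . . .
y =  0    0 1 2 3 4 . . . . . .
y = -1    . . . . . # . . . . .
```

The digit $i$ marks the cell $q_i=(i+1,0)$. For $b\in\{0,1\}$, let
$$u_b=\mathtt E^{1+b}\ \mathtt{NWS}\ \mathtt E^6\ \mathtt N^3\mathtt S^2\ \mathtt W^{5+b}.$$
The table lists the columns reached from $q_0,\dots,q_4$. A starred entry lies in row $-1$, and all other entries lie in row $0$.

| After | $b=0$ | $b=1$ |
|---|---|---|
| start | 1, 2, 3, 4, 5 | 1, 2, 3, 4, 5 |
| $\mathtt E^{1+b}$ | 2, 3, 4, 5, 6 | 3, 4, 5, 6, 7 |
| $\mathtt{NWS}$ | 1, 2, 3, 4, 5\* | 2, 3, 4, 5\*, 7 |
| $\mathtt E^6$ | 7, 8, 9, 10, 5\* | 8, 9, 10, 5\*, 11 |
| $\mathtt N^3\mathtt S^2$ | 7, 8, 9, 10, 5 | 8, 9, 10, 5, 11 |
| $\mathtt W^{5+b}$ | 2, 3, 4, 5, 1 | 2, 3, 4, 1, 5 |

Thus $u_0$ acts on the $q_i$ as $(0\,1\,2\,3\,4)$, and $u_1$ acts as $(0\,1\,2\,3)$. These are the transitions of SYM(5). They differ by the transposition $(3\,4)$, which generates $S_5$ together with the 5-cycle. Lemma A.1 completes the proof. ∎

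### B.2 Proof of Lemma 4.2

Choose local coordinates at a SW corner so that the missing block is $[-m,-1]^2$. The rest of $[-m,m-1]^2$ is free. Thus a cell of this square is free exactly when one of its coordinates is nonnegative.

Take a path of tiles from the home tile to the tile with block $[0,m-1]^2$. Repeat each of its steps $m$ times to obtain a word $\tau$. This word translates the whole home block onto $[0,m-1]^2$ with no collision. Let $\bar\tau$ be the word for the reversed path. Define
$$\begin{aligned}
\mathrm{push}(p,\mathtt E)&=\tau\ \mathtt S^{y+1}\,\mathtt W^{x+1}\,\mathtt E^{x+1}\,\mathtt N^{y+1}\ \bar\tau,\\
\mathrm{push}(p,\mathtt N)&=\tau\ \mathtt W^{x+1}\,\mathtt S^{y+1}\,\mathtt N^{y+1}\,\mathtt E^{x+1}\ \bar\tau.
\end{aligned}$$

Consider the first word. After $\tau$, the walk from $p$ goes to $(x,-1)$ and then to $(0,-1)$, where the last $\mathtt W$ is blocked. It continues to $(x+1,-1)$ and $(x+1,y)$. These moves are free because $x+1\le m-1$.

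The walk from $(x',y')$ goes to $(x',y'-y-1)$ within the eastern half of the square. It then heads for $(x'-x-1,\,y'-y-1)$, whose coordinates are at least $-m$. If $x'>x$, it stays in the eastern half. If $y'>y$, it stays in the northern half. In either case it is never blocked, and it retraces its steps.

The second word is symmetric, with the two coordinates exchanged. Part 2 is the mirror image of the case $a=\mathtt E$. The claims about lengths follow from the formulas. ∎

### B.3 Proof of Theorem 4.3

**Step 1: evaluating a formula by increasing maps.** An *insertion* is a map
$$uv\ \longmapsto\ u\,g(u)\,v\qquad(u\in\{0,1\}^i,\ v\in\{0,1\}^j),$$
where $g:\{0,1\}^i\to\{0,1\}$. An insertion is strictly increasing in lexicographic order. Indeed, if two strings differ within $u$, their first difference is unchanged. Otherwise they receive the same new bit. A *deletion* is the inverse of an insertion, defined on its image. It is also strictly increasing.

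Let $\psi$ be a formula of depth at most $d$ in the input bits $\xi$, with binary gates and with literals at the leaves. We claim that for all $i,j\ge0$ there is a sequence $P(\psi,i,j)$ of insertions and deletions with these properties:

- It sends $uv$ to $u\,\psi(\xi)\,v$ for all $u\in\{0,1\}^i$ and $v\in\{0,1\}^j$.
- Its length is at most $5^d$ and does not depend on $\xi$.
- Each map depends on at most one bit of $\xi$.
- All strings involved have length at most $i+j+2d+1$.

For a literal, use one insertion, with $g$ constantly equal to the value of the literal.

For $\psi=\gamma(\psi_1,\psi_2)$, put $b_1=\psi_1(\xi)$, $b_2=\psi_2(\xi)$ and $b=\gamma(b_1,b_2)$. Write $P^{-1}$ for the inverses of the maps of $P$, in reverse order. Concatenate the following stages.

| Stage | Effect |
|---|---|
| $P(\psi_1,i,j)$ | $uv\mapsto u\,b_1\,v$ |
| $P(\psi_2,i+1,j)$ | $u\,b_1\,v\mapsto u\,b_1b_2\,v$ |
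| after position $i+2$, insert $\gamma$ of the two preceding bits | $u\,b_1b_2\,v\mapsto u\,b_1b_2b\,v$ |
| $P(\psi_2,i+1,j+1)^{-1}$ | $u\,b_1b_2b\,v\mapsto u\,b_1b\,v$ |
| $P(\psi_1,i,j+1)^{-1}$ | $u\,b_1b\,v\mapsto u\,b\,v$ |

The last two rows follow from the induction hypothesis with suffix $bv$. There are at most $4\cdot5^{d-1}+1\le5^d$ maps. Every string has length at most $(i+1)+(j+1)+2(d-1)+1=i+j+2d+1$. This proves the claim.

Take $i=j=0$ and read strings as binary numbers, with the empty string read as $0$. Put $Q=2^{2d+1}$. We obtain $T\le5^d$ strictly increasing partial maps $f_1,\dots,f_T$ on $\{0,\dots,Q-1\}$ such that
$$f_T\circ\dots\circ f_1(0)=\psi(\xi).$$
The domain of $f_1$ is $\{0\}$.

**Step 2: drawing the maps.** Represent the value $r$ at time $t$ by the cell $(tQ+r,\,tQ-r)$. For each $r$ in the domain of $f=f_{t+1}$, draw a path from this cell. It takes $Q+f(r)-r$ steps east, followed by $Q-f(r)+r$ steps north. Both numbers are positive, and the path ends at the cell that represents $f(r)$ at time $t+1$.

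After $e$ steps, the path is on level $2tQ+e$ and in column
$$tQ+\min\{r+e,\ Q+f(r)\}.$$
This column is strictly increasing in $r$, so the paths for one map are vertex-disjoint. Paths for different maps can meet only where one ends and the next begins. Hence all in-degrees and out-degrees are at most one.

The path from the origin ends at $(TQ+\psi(\xi),\,TQ-\psi(\xi))$. Take $(TQ+1,\,TQ-1)$ as the target. For an instance of $\mathrm{Arrows}$, put $\ell=2TQ$ and give every unused cell the arrow $\mathtt E$. This does not change the path from the origin.

Each arrow depends on one map, and hence on at most one input bit. For $d=O(\log n)$ the grid has polynomial size. ∎

### B.4 Proof of Theorem 4.4

For a cell or move $p=(x,y)$, write $\lambda(p)=x+y$ for its level and $\eta(p)=x-y$ for its *offset*. A *profile* is a function $C:\mathbb Z\to\mathbb Z$ with $C(j)\equiv j\pmod2$ and $|C(j+1)-C(j)|=1$. It describes a two-way infinite path of east and north steps. A cell $p$ *lies on* $C$ if $\eta(p)=C(\lambda(p))$.

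Profiles are closed under pointwise minimum and maximum. Two cells lie on a common profile exactly when they are comparable in the coordinatewise order.

**Lemma B.1.** *Suppose a room $G$ has no NE or SW corner. Then there are levels $j_0\le j_1$ and profiles $\alpha\le\beta$, which agree at $j_0$ and at $j_1$, such that*
$$G=\{p:\ j_0\le\lambda(p)\le j_1,\ \ \alpha(\lambda(p))\le\eta(p)\le\beta(\lambda(p))\}.$$
*A room with no inner corner is a rectangle.*

*Proof.* We use the standard diamond argument. Consider paths inside $G$ made of east and north steps. A *flip* exchanges two consecutive, different steps while keeping the path inside $G$.

Any two maximal paths from a cell $p$ are connected by flips. We prove this by downward induction on $\lambda(p)$. If their first steps agree, apply the hypothesis at the next cell. Otherwise $p+\mathtt E$ and $p+\mathtt N$ are in $G$. So is $p+\mathtt E+\mathtt N$, because there is no NE corner. Let $\pi$ be a maximal path from that cell. By induction, the two given paths are connected to $\mathtt{EN}\pi$ and $\mathtt{NE}\pi$, which differ by a flip.

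All maximal paths from $p$ thus have the same endpoint. Adjacent cells have the same endpoint, so there is one endpoint $p^+$ for all of $G$. Symmetrically, all maximal paths of west and south steps end at one cell $p^-$. Every cell therefore lies on a path from $p^-$ to $p^+$.

A flip changes one offset by $2$. So on each level, the offsets of the cells of $G$ form a progression of step $2$ with no gaps. Extend all paths from $p^-$ to $p^+$ horizontally at both ends, and let $\alpha$ and $\beta$ be their pointwise minimum and maximum. This proves the first statement.

The cells $p^-$ and $p^+$ are opposite corners of the bounding box of $G$. If $G$ has no inner corner, the mirror argument shows that it contains the other two corners. The paths through those corners trace the boundary of the box, so $G$ is the whole box. ∎

For a room as in Lemma B.1, a profile $C$ and a move $a$, define the profile
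$$C^a(j)=\mathrm{clamp}\big(C(j-\lambda(a))+\eta(a),\ \alpha(j),\ \beta(j)\big).$$
It is the translate of $C$ by $a$, clamped between the two boundary profiles.

**Lemma B.2.** *If $p\in G$ lies on $C$, then $p\cdot a$ lies on $C^a$.*

*Proof.* The translate of $C$ passes through $p+a$. If $p+a\in G$, clamping leaves this cell in place.

Suppose that $p+a\notin G$, and let $j=\lambda(p)$. The cell $p+a$ has two neighbors on level $j$. One is $p$; call the other $p'$. Their offsets are $\eta(p+a)\pm1$.

If $p'$ were in $G$, then $j_0<j<j_1$, because the extreme levels contain one cell each. Since $\alpha$ and $\beta$ change by one per level, $p+a$ would then be in $G$. Hence $p'\notin G$, and $p$ is the last cell of its level in the direction of $p'$.

On level $j$ the translate passes through $p$ or $p'$. Clamping gives $p$ in both cases. ∎

The room $F_m$ has the same corner types as $F$, because a $2\times2$ square meeting fewer than four tile positions has an even number of free cells. We now prove the theorem.

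**Rectangles.** If $\kappa(F)=0$, then $F$ is a rectangle by Lemma B.1. Each coordinate of the walker follows a recurrence of the form in Lemma A.2. This proves part 1.

**From Arrows to tracking.** Let $\kappa(F)=1$, and reflect $F$ so that it has a SW corner. Given an arrow field $\varphi$, put $m=\ell+1$ and start at $(0,0)\in B$. Concatenate the words $\mathrm{push}(p,\varphi(p))$ over all cells $p\in\mathbb N^2$ of level less than $\ell$, in order of level.

By Lemma 4.2, a push at a cell of level $j$ fixes every other cell of $B$ of level at least $j$. So the pushes for level $j$ advance a walker on that level along exactly one arrow. The walker ends where the arrow path ends.

Each letter of the word depends on at most one arrow. Composing with Theorem 4.3, where the target is fixed, gives $\mathsf{NC}^1$-hardness under projections.

**From tracking to Arrows.** Now reflect $F$ so that it has no NE or SW corner. The relevant values of $\alpha$ and $\beta$ for each $F_m$ can be built into the circuit.

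Given $s$ and $w=a_1\cdots a_n$, let $C_0$ be the horizontal line through $s$, and put $C_t=C_{t-1}^{a_t}$. By Lemma B.2, the position $p_t=s\cdot a_1\cdots a_t$ lies on $C_t$.

Each value $C_t(j)$, for $j$ of polynomial magnitude, can be computed in $\mathsf{TC}^0$. To see this, put $k_i=j-\sum_{i<r\le t}\lambda(a_r)$. Then $k_t=j$, and
$$C_i(k_i)=\mathrm{clamp}\big(C_{i-1}(k_{i-1})+\eta(a_i),\ \alpha(k_i),\ \beta(k_i)\big),$$
so Lemma A.2 applies.

It remains to find the level of the walker. Let $e_t(j)=1$ if the cell of $C_{t-1}$ on level $j$, translated by $a_t$, is in $F_m$. Otherwise let $e_t(j)=0$. Let $\nu_t$ count the letters $\mathtt W$ and $\mathtt S$ among $a_1,\dots,a_t$, and put
$$X_t=\lambda(p_t)-\lambda(s)+\nu_t.$$
Then $X_0=0$ and $X_t=X_{t-1}+\Delta_t(X_{t-1})$, where
$$\Delta_t(X)=\begin{cases}e_t(X+\lambda(s)-\nu_{t-1})&\text{if }a_t\in\{\mathtt E,\mathtt N\},\\ 1-e_t(X+\lambda(s)-\nu_{t-1})&\text{if }a_t\in\{\mathtt W,\mathtt S\}.\end{cases}$$

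Give the cell $(X,\,t-1-X)$ the arrow $\mathtt E$ if $\Delta_t(X)=1$, and $\mathtt N$ otherwise. This field is computable in $\mathsf{TC}^0$, and its path from the origin visits the cells $(X_t,\,t-X_t)$.

Finally, $s\cdot w=z$ holds exactly when $z$ lies on $C_n$ and $X_n=X^*$, where $X^*=\lambda(z)-\lambda(s)+\nu_n$. If $z$ is not on $C_n$ or $X^*\notin[0,n]$, output a fixed negative instance. Otherwise use the target $(X^*,\,n-X^*)$. This completes part 2.

**Aperiodicity.** Let $G$ be as in Lemma B.1. If $p<q$ coordinatewise, then $p\cdot a$ and $q\cdot a$ are comparable by Lemma B.2. Each level changes by $0$ or $\lambda(a)$, so $\lambda(p\cdot a)\le\lambda(q\cdot a)$. Hence $p\cdot a\le q\cdot a$.

Fix a word $w$, and let $Y$ be the set of periodic points of its map. Then $w$ permutes $Y$, and some power $w^r$ with $r\ge1$ fixes $Y$ pointwise. Take distinct $p,q\in Y$.

- If they are comparable, say $p<q$, then $p\cdot w<q\cdot w$.
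- If they are incomparable, they stay incomparable after every prefix of $w^r$. This is because comparability persists, and they return to $p$ and $q$. One move changes their difference by at most one unit in one coordinate. The difference therefore stays in the same open quadrant.

In both cases $w$ preserves their lexicographic order. An increasing permutation of a finite ordered set is the identity, so $w$ fixes $Y$ pointwise. Since $w^{|G|}$ maps $G$ into $Y$, the words $w^{|G|}$ and $w^{|G|+1}$ act identically. With (F2), this proves part 3. ∎

### B.5 Proof of Theorem 4.5

The problem is in $\mathsf L$, since it suffices to store the current cell. For hardness, rotate $F$ so that it has both a SW and a SE corner.

**Jumps.** Put $c_i=(m-1-i,\ i)\in B$ for $0\le i<m$. For $i<j$, define a word $J(i,j)$ in two stages. First push $c_i$ west, one cell at a time, to $(m-1-j,\ i)$. Then push it north, one cell at a time, to $c_j$.

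This word sends $c_i$ to $c_j$ and fixes every $c_h$ with $h>i$. The westward pushes fix $c_h$ because it lies in a higher row. Each northward push starts from a cell $(m-1-j,\ y)$ with $y<j$. If $h<j$, then $c_h$ lies further east than that cell. If $h\ge j$, it lies in a higher row. Lemma 4.2 applies in both cases.

Let $a$ point from the home tile to a neighboring tile. The two-letter word $a(-a)$ fixes all of $B$. All jumps have even length, so we can pad them with this word to a common length $O(m^2)$.

**Logspace hardness.** We use the standard reduction to reachability in a forest (cf. Cook & McKenzie, 1987). Fix a logspace machine with a polynomial time bound, and fix an input length. Number its time-stamped configurations $0,\dots,k-1$ in order of time, starting with the initial configuration. Add a rejecting sink $k$ and an accepting sink $k+1$.

Let $g(i)>i$ be the successor of configuration $i$. Halting configurations lead to the corresponding sink, and any other configuration at the final time leads to $k$. The number $k$ is polynomial, and each $g(i)$ depends on at most one input bit.

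Take $m=k+2$, start at $c_0$, and apply
$$J(0,g(0))\ J(1,g(1))\cdots J(k-1,g(k-1)).$$
By induction, just before $J(i,g(i))$ the walker is at $c_h$, where $h$ is the first node of the machine's run with $h\ge i$. So it ends at $c_{k+1}$ if the machine accepts, and at $c_k$ otherwise. All jumps have the same length, so this reduction is a projection.

**Fixed resolution.** Let $m\ge7$. The word $\mathtt{ES}$ sends $c_h$ to $c_{h-1}$ for every $h\ge1$. Put
$$u=J(0,5)\,\mathtt{ES},\qquad v=J(0,6)\,J(1,5)\,(\mathtt{ES})^2.$$
On the indices $0,1,2,3,4$, the word $u$ has images $4,0,1,2,3$, and $v$ has images $4,3,0,1,2$. The word $u^2$ has images $3,4,0,1,2$. Thus $u$ is a 5-cycle, and $v$ differs from $u^2$ by a transposition. They generate $S_5$, and Lemma A.1 applies. ∎

### B.6 Proofs of Theorem 4.6 and Remark 4.7

By Theorems 4.4 and 4.5, it is enough to show that the agent exists exactly when $\mathrm{Track}(F)\in\mathsf{TC}^0$. Circuits for $\mathrm{Track}(F)$ give an agent when we fix the inputs $m$, $s_m$ and $z_m$.

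Conversely, suppose that the agent exists. For each $s\in F_m$, fix a word $v_s$ of length less than $|F_m|$ that leads from $s_m$ to $s$. For distinct cells $z,q$, let $y_{zq}$ be a word from Lemma A.1 that sends exactly one of them to $z_m$. Then $s\cdot w=z$ holds exactly when
$$v_s\,w\,y_{zq}\in K_m\iff z\cdot y_{zq}=z_m\qquad\text{for every }q\ne z.$$
Indeed, all these tests hold if $s\cdot w=z$, and the test for $q$ fails if $s\cdot w=q$.

The auxiliary words and the right-hand sides form a table of polynomial size. The left-hand sides are polynomially many parallel calls to the agent, with horizon $|w|+2|F_m|$. Hence $\mathrm{Track}(F)\in\mathsf{TC}^0$. ∎

For Remark 4.7, note that each hardness reduction has only two possible final cells. For formulas they are $(TQ,\,TQ)$ and $(TQ+1,\,TQ-1)$, with $m=2TQ+1$. For logspace machines they are $(0,\,k+1)$ and $(1,\,k)$, with $m=k+2$.

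Append the pushes that carry the lower cell east to column $m-1$. By Lemma 4.2 they fix the higher cell. The two outcomes are now at distance at least $(m-1)/2$, so an estimate with error below $(m-1)/4$ distinguishes them. ∎

### B.7 Proof of Proposition 5.1

If a linear RNN recognized $\mathrm{Track}(F)$, then (F4) would put this problem in $\mathsf{PNC}^1$. For $\kappa(F)=2$, Theorem 4.5 and closure under projections would give $\mathsf L\subseteq\mathsf{PNC}^1$.

The nonlinear RNN stores $m$, the target $z$ and the current cell $p$. It initializes them by counting the unary fields of the input. Since $F$ is fixed, the condition $p+a\in F_m$ is a fixed Boolean combination of integer linear inequalities in $p$ and $m$. For an integer $r$,
$$\mathbf 1[r\ge0]=\mathrm{ReLU}(r+1)-\mathrm{ReLU}(r).$$
Boolean operations on bits are threshold tests of the same form. A fixed ReLU network therefore computes the update
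$$p\ \leftarrow\ p+\sum_a a\cdot\mathbf 1\big[\text{the current letter is }a\text{ and }p+a\in F_m\big]$$
and the final test $p=z$. All stored integers have magnitude at most linear in the input length. ∎
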